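# On the sharp convergence rate of the modified conjugate-descent method for unconstrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Cao, Cao and Du proved that their modified conjugate-descent (MCD) method, with parameter $\mu_k=k^\ell+1$, $\ell>1$, and standard Wolfe steps, satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz. We show that the whole sequence of iterates converges R-linearly to one stationary point if the level set is bounded, the Hessian is locally Hölder continuous and the stationary points are nondegenerate. No convexity, restart or accurate line search is needed. More generally, for nondecreasing $\mu_k>1$ put $S_k=\sum_{j\le k}\prod_{i=2}^{j}(1-1/\mu_i)^2$, and suppose that $S_k\to\infty$. Then $\liminf\|g_k\|=0$ for every $C^1$ objective with a bounded level set, and the same holds for infinite runs of the $q$-variant with $q_k\to1$. Under the second-order assumptions above, the function values converge with error $O(e^{-cS_k})$. For an Armijo constant $\delta<1/2$ and at least two variables, the condition $S_k\to\infty$ is necessary for global convergence of MCD, and the rate is best possible up to the constant $c$.

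*2020 Mathematics Subject Classification.* 90C30, 65K05, 49M37.

*Keywords.* Conjugate descent; Wolfe line search; Linear convergence; Nondegenerate stationary point; $q$-gradient.

## 1. Introduction and preliminaries

Nonlinear conjugate gradient methods (CGMs) store only a few vectors, which makes them a common choice for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is continuously differentiable. With $g=\nabla f$ and $g_k=g(x_k)$, they take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

The Fletcher–Reeves (FR) [10], conjugate-descent (CD) [9] and Dai–Yuan (DY) [7] methods use

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

For fixed $0<\delta<\sigma<1$, the standard Wolfe conditions on $\alpha_k>0$ are

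$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{3}$$

The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Global convergence, in the sense that $\liminf\|g_k\|=0$, was proved for FR by Al-Baali [2] under strong Wolfe steps with $\sigma<1/2$, and for DY by Dai and Yuan [7] under (3). The CD method is more delicate. Dai and Yuan [6] showed that it converges for Wolfe steps with $g_{k+1}^Td_k\le0$, but can fail if any fixed positive relative slope is allowed; see also [12]. General convergence conditions involving products of the $\beta_k$ appear in [4, 5].

Following an idea of Jiang and Jian [13], Fu, Cao, Cao and Du [11] safeguarded CD by setting

$$\beta_k^{\rm MCD}=\frac{\|g_k\|^2}{\max\{-g_{k-1}^Td_{k-1},\ \mu_k|g_k^Td_{k-1}|\}}.\tag{4}$$

Their main result [11, Theorem 2.6] gives $\liminf\|g_k\|=0$ under (3), provided that $\mu_k=k^\ell+1$ with $\ell>1$, the initial level set is bounded, and the gradient is Lipschitz near it. It gives neither a limit for the iterates nor a rate.

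Such stronger conclusions usually rest on convexity or on control of the angle between $d_k$ and $-g_k$. Crowder and Wolfe [3] and Powell [16] studied linear convergence on convex quadratics with exact searches. Das Gupta et al. [8] obtained nonasymptotic bounds for FR with exact searches on smooth strongly convex functions. Neumaier et al. [15] obtained linear rates for a method with a restart test. Absil et al. [1] studied convergence of the iterates on analytic functions under an angle condition. Li et al. [14] dispensed with Lipschitz continuity by truncating $\beta_k$ so that an angle condition holds. Formula (4) contains no such device: for exact searches it is unrestarted FR.

We allow any sequence $1<\mu_2\le\mu_3\le\cdots$, and define

$$A_1=1,\qquad A_k=\prod_{i=2}^k\Big(1-\frac1{\mu_i}\Big),\qquad S_k=\sum_{j=1}^kA_j^2.\tag{5}$$

For a bounded level set and arbitrary Wolfe steps, we prove the following.

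1. If $S_k\to\infty$ and $f\in C^1$, then $\liminf\|g_k\|=0$ (Theorem 2.6).
2. If $f\in C^2$ has nondegenerate stationary points and $\liminf\mu_k/k>2$, then $x_k$ converges to a stationary point (Theorem 2.9(i)).
3. If the stationary points are nondegenerate, the Hessian is Dini continuous at them and $S_k\to\infty$, then $f(x_k)-\lim_j f(x_j)=O(e^{-cS_k})$. For the parameters of [11], the iterates and gradients then converge R-linearly (Theorem 2.9(ii), (iii)).

For $\delta<1/2$ and $n\ge2$, we also prove that the condition in the first statement and the rate in the third are sharp (Theorem 4.2 and Corollary 4.3).

For Lipschitz gradients, the first statement follows from the classical arguments of [4, 5, 7]. Our main contributions are the nonconvex convergence and rate theorem, and the matching lower bound. Nondegeneracy is a generic property: by Sard's theorem, if $f\in C^2$, it holds for $f(x)-w^Tx$ for almost every $w$.

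We also need the $q$-gradient [17]. For $q\in(0,1]^n$ and the coordinate vectors $e_i$, its components are

$$(\nabla_qf(x))_i=\frac{f(x)-f(x-(1-q_i)x_ie_i)}{(1-q_i)x_i},\tag{6}$$

with the value $\partial_if(x)$ when the denominator vanishes.

Sec. 2 contains the convergence analysis, and Sec. 3 treats the $q$-variant. Sec. 4 gives the lower bounds and two examples, and Sec. 5 concludes.

## 2. Method frame and convergence analysis

It is convenient to treat a class of methods containing MCD. Put $t_k=g_{k+1}^Td_k/(-g_k^Td_k)$, and require

$$\beta_{k+1}=\omega_k\beta_{k+1}^{\rm CD},\qquad 0\le\omega_k\le1,\qquad -1\le\omega_kt_k\le\frac1{\mu_{k+1}}.\tag{7}$$

MCD is the choice $\omega_k=1/\max\{1,\mu_{k+1}|t_k|\}$. The original CD method also satisfies (7) if its steps obey $-\sigma\le t_k\le1/\mu_{k+1}$.

**Algorithm 1.** Choose $x_1$, and set $d_1=-g_1$, $k=1$.

1. If $g_k=0$, stop.
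2. Choose any $\alpha_k$ satisfying (3), and set $x_{k+1}=x_k+\alpha_kd_k$.
3. Choose $\beta_{k+1}$ by (4), or by any rule satisfying (7). Compute $d_{k+1}$ by (2), increase $k$, and return to Step 1.

We consider only infinite runs, so $g_k\ne0$. As in [7], we normalize the direction by its slope. Write

$$p_k=\frac{d_k}{-g_k^Td_k},\quad u_k=\frac{p_k}{\|p_k\|},\quad v_k=\frac{g_k}{\|g_k\|^2},\quad \gamma_k=\frac{\omega_k}{1-\omega_kt_k},\quad \rho_k=\frac{\mu_{k+1}}{\mu_{k+1}-1}=\frac{A_k}{A_{k+1}}.$$

With $a_k=-\alpha_kg_k^Td_k$, the step is $s_k=x_{k+1}-x_k=a_kp_k$. We have $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=t_k$, and (3) becomes

$$f(x_k)-f(x_{k+1})\ge\delta a_k,\qquad t_k\ge-\sigma.\tag{8}$$

**Lemma 2.1.** *Under (7), $-g_k^Td_k\ge(1-1/\mu_k)\|g_k\|^2$ for $k\ge2$. The vector $z_k=p_k-t_kv_{k+1}$ is the orthogonal projection of $p_k$ onto $g_{k+1}^{\perp}$, and*

$$p_{k+1}=\gamma_kz_k-v_{k+1}=\gamma_kp_k-(1+\gamma_kt_k)v_{k+1}.\tag{9}$$

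*Moreover, $0\le\gamma_k\le\rho_k$ and $\frac12\le1+\gamma_kt_k\le\rho_k$. If $t_k<0$, then $\gamma_k|t_k|\le1-\gamma_k$. Finally,*

$$\|p_{k+1}\|^2\le\rho_k^2\|p_k\|^2+\|g_{k+1}\|^{-2}.\tag{10}$$

*Proof.* The direction $d_1$ is a descent direction. If $d_k$ is one, then $d_{k+1}=\|g_{k+1}\|^2(\omega_kp_k-v_{k+1})$, so

$$-g_{k+1}^Td_{k+1}=(1-\omega_kt_k)\|g_{k+1}\|^2.$$

This gives the descent estimate by induction. Identity (9) and the scalar bounds follow from (7) and $1+\gamma_kt_k=1/(1-\omega_kt_k)$. Since $z_k\perp v_{k+1}$ and $\|z_k\|\le\|p_k\|$, we obtain (10). ∎

For $f\in C^2$ and a point $x^*$, let

$$\eta_{x^*}(r)=\max_{\|x-x^*\|\le r}\|\nabla^2f(x)-\nabla^2f(x^*)\|.$$

The Hessian is *Dini continuous at $x^*$* if $\int_0^1\eta_{x^*}(r)\,dr/r<\infty$. Local Hölder continuity implies this. Each result below states which of the following assumptions it uses.

**Assumption 2.2.** *$f\in C^1(\mathbb R^n)$, and $\Lambda=\{x\mid f(x)\le f(x_1)\}$ is bounded.*

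**Assumption 2.3.** *$f\in C^2(\mathbb R^n)$, and the Hessian is nonsingular at every stationary point in $\Lambda$.*

**Assumption 2.4.** *The Hessian is Dini continuous at every stationary point in $\Lambda$.*

The next lemma allows gradient errors, for use in Sec. 3. Lemma 2.1 is purely algebraic and remains valid in that setting.

**Lemma 2.5.** *Let Assumption 2.2 hold and $S_k\to\infty$. Run Algorithm 1 with nonzero vectors $g_k$ in place of the gradients, and with a vector $\hat g_k$ in place of $g_{k+1}$ in the second condition of (3). If $g_k-\nabla f(x_k)\to0$ and $\hat g_k-\nabla f(x_{k+1})\to0$, then $\liminf\|g_k\|=0$.*

*Proof.* The iterates stay in the compact set $\Lambda$. If the conclusion fails, there are constants with $0<\varepsilon\le\|g_k\|\le G$ for all $k$. Multiplying (10) by $A_{k+1}^2$ and summing gives

$$\|p_k\|\le B_k:=\frac{\sqrt{S_k}}{\varepsilon A_k}.$$

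The sequence $B_k$ increases. Since $\sum_{k=i+1}^jA_k^2/S_k\ge1-S_i/S_j$, we have

$$\sum_kB_k^{-2}=\infty,\qquad\text{and hence}\qquad\sum_kB_k^{-1}=\infty.\tag{11}$$

Let $\zeta=(1-\sigma)\varepsilon/8$. By uniform continuity of $\nabla f$ on $\Lambda$, there are $r>0$ and $k_1$ such that, for $i,k\ge k_1$,

$$\|x_i-x_k\|\le r\ \Rightarrow\ \|g_i-g_k\|\le\zeta,\qquad \|s_k\|\le r\ \Rightarrow\ \|\hat g_k-g_k\|\le\zeta.$$

We claim that, for $j\ge i\ge k_1$,

$$\sum_{k=i}^{j-1}\|s_k\|\le r\quad\Longrightarrow\quad\sum_{k=i}^{j}\frac1{\|p_k\|}\le9G.\tag{12}$$

Put $\phi_k=-g_i^Tu_k$, and let $i\le k<j$. The curvature condition gives $1-\sigma\le(\hat g_k-g_k)^Tp_k\le\zeta\|p_k\|$. Therefore $|\phi_k|\le\|p_k\|^{-1}+\zeta\le\varepsilon/4$. Also $g_i^Tv_{k+1}\ge1-\zeta/\varepsilon\ge3/4$. By (9), $\big|\gamma_k\|p_k\|-\|p_{k+1}\|\big|\le(1+\gamma_kt_k)/\varepsilon$, and so

$$\begin{aligned}\|p_{k+1}\|(\phi_{k+1}-\phi_k)&=(\gamma_k\|p_k\|-\|p_{k+1}\|)\phi_k+(1+\gamma_kt_k)g_i^Tv_{k+1}\\&\ge\tfrac12(1+\gamma_kt_k)\ge\tfrac14.\end{aligned}$$

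Divide by $\|p_{k+1}\|$ and sum. As $|\phi_i|,|\phi_j|\le G$ and $\|p_i\|^{-1}\le G$, this proves (12).

Now let $k_{\nu+1}$ be the least index for which $\sum_{k=k_\nu}^{k_{\nu+1}-1}\|s_k\|>r$. It exists by (11) and (12). From (8),

$$f(x_{k_\nu})-f(x_{k_{\nu+1}})\ge\delta r/B_{k_{\nu+1}},$$

so $\sum_\nu1/B_{k_\nu}<\infty$. But (12) gives $\sum_{k=k_\nu}^{k_{\nu+1}-1}B_k^{-2}\le9G/B_{k_\nu}$. Summing over $\nu$ contradicts (11). ∎

Taking exact gradients gives the first result.

**Theorem 2.6.** *If Assumption 2.2 holds and $S_k\to\infty$, then Algorithm 1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

We turn to rates. Suppose that $f\in C^2$, that $L>0$ bounds $\|\nabla^2f\|$ on a convex set containing the iterates, and that $f_*<f(x_k)$ for all $k$. Define

$$F_k=2(f(x_k)-f_*),\quad W_k=\sqrt{F_k}\,\|p_k\|,\quad \theta_k=1-\frac{F_{k+1}}{F_k},\quad b_k=a_k\|p_k\|^2,\quad m_k=\frac{F_{k+1}}{\|g_{k+1}\|^2}.$$

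Since $1-\sigma\le(g_{k+1}-g_k)^Tp_k\le Lb_k$, relations (8) and (10) give

$$\theta_kW_k^2\ge2\delta b_k\ge c_0:=\frac{2\delta(1-\sigma)}L,\qquad \|s_k\|=\sqrt{F_k}\,\frac{b_k}{W_k},\tag{13}$$

$$W_{k+1}^2\le\rho_k^2(1-\theta_k)W_k^2+m_k.\tag{14}$$

By (13), an upper bound on $W_k$ yields a rate. To obtain one, we add a correction to $W_k^2$. For a stationary point $x^*$ with $f(x^*)=f_*$, put

$$y_k=x_k-x^*,\qquad E_k=W_k^2+p_k^Ty_k,\qquad N_k=\sqrt{\max\{E_k,0\}}.$$

For $K\ge1$, the Cauchy–Schwarz inequality gives

$$\|y_k\|^2\le KF_k\quad\Longrightarrow\quad|N_k^2-W_k^2|\le KW_k\quad\Longrightarrow\quad|N_k-W_k|\le K.\tag{15}$$

Call step $k$ *$K$-regular at $x^*$* if

$$\|y_k\|^2\le KF_k,\qquad\|y_{k+1}\|^2\le KF_{k+1},\qquad b_k\le K,\qquad m_k\le K.$$

Let $\eta\ge\eta_{x^*}$ be nondecreasing, and put $R_k=\sqrt{KF_k}$ and $\eta_k=\eta(R_k)$. We use two elementary estimates. First, if $x$ and $x'$ lie within distance $R$ of $x^*$, then

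$$\big|2(f(x')-f(x))-(g(x)+g(x'))^T(x'-x)\big|\le\tfrac12\eta(R)\|x'-x\|^2.\tag{16}$$

Indeed, with $s=x'-x$, the expression inside the absolute value equals $\int_0^1(1-2\xi)\,s^T[\nabla^2f(x+\xi s)-\nabla^2f(x^*)]s\,d\xi$. Second,

$$\sum_{k\ge1}\eta_k\theta_k\le4\int_0^{2R_1}\frac{\eta(r)}r\,dr.\tag{17}$$

This holds because $\theta_k\le2(R_k-R_{k+1})/R_k$, while $\eta(2r)/r\ge\eta_k/R_k$ on the upper half of $[R_{k+1},R_k]$.

**Lemma 2.7.** *Let step $k$ be $K$-regular at $x^*$.*

*(i) If $W_k\ge4K$, then*

$$N_{k+1}+2K\le\rho_k(N_k+2K)\Big(1+\frac{K^2\eta_k}{W_k^2}\Big).$$

*(ii) If $N_k\ge6K$, $\omega_k=1$ and $0<t_k<1$, then*

$$N_{k+1}-3K\ge\frac{N_k-3K}{1-t_k}\Big(1-\frac{8K^2\eta_k}{W_k^2}\Big).$$

*Proof.* We omit the index $k$ on $t,\gamma,\rho,N,W$. In both cases, (15) gives $N\ge3K$ and $W\le2N$; in particular $E_k=N^2$. Put $P=F_{k+1}\|z_k\|^2\ge0$ and $Q=z_k^Ty_{k+1}$, so that $|Q|\le KW$. By (9),

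$$E_{k+1}=\gamma^2P+\gamma Q+e,\qquad e=\frac{F_{k+1}-g_{k+1}^Ty_{k+1}}{\|g_{k+1}\|^2}.\tag{18}$$

Applying (16) between $x^*$ and $x_{k+1}$ gives $|e|\le K^2\eta_k/2$. Applying it between $x_k$ and $x_{k+1}$ gives

$$F_{k+1}\|p_k\|^2=W^2+(t-1)b_k+e',\qquad|e'|\le\eta_kb_k^2/2\le K^2\eta_k/2.$$

Also $P=F_{k+1}\|p_k\|^2-t^2m_k$ and $Q=p_k^Ty_k+b_k-tv_{k+1}^Ty_{k+1}$. Consequently

$$P+Q=E_k+t(b_k-v_{k+1}^Ty_{k+1})-t^2m_k+e',\qquad|b_k-v_{k+1}^Ty_{k+1}|\le2K.\tag{19}$$

(i) If $t<0$, then $\gamma\le1$ and $\gamma|t|\le1-\gamma$. Since $E_k\ge2K$,

$$E_{k+1}\le\gamma(P+Q)+e\le\gamma E_k+2K(1-\gamma)+K^2\eta_k\le N^2+K^2\eta_k.$$

If $t\ge0$, we use $\gamma\le\rho$ and $\gamma t\le\rho-1$ to get

$$\begin{aligned}E_{k+1}&\le\gamma\rho(P+Q)-\gamma(\rho-1)Q+e\\&\le\rho^2N^2+\rho(\rho-1)(2K+KW)+\rho^2K^2\eta_k.\end{aligned}$$

As $2K+KW\le4KN$, in either case

$$N_{k+1}\le\rho N+2K(\rho-1)+\frac{\rho K^2\eta_k}{2N}.$$

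Add $2K$ and use $2N(N+2K)\ge W^2$.

(ii) Here $\gamma=1/(1-t)$. By (18) and (19),

$$E_{k+1}=\gamma^2(P+Q-tQ)+e\ge\gamma^2\big(N^2-t(3K+KW)-K^2\eta_k\big).$$

We have $3K+KW\le3KN$, and $\sqrt{\max\{1-\xi,0\}}\ge1-\xi$ for $\xi\ge0$. Thus $N_{k+1}\ge\gamma(N-3Kt-K^2\eta_k/N)$, that is,

$$N_{k+1}-3K\ge\gamma\,(N-3K-K^2\eta_k/N).$$

Finally, $N(N-3K)\ge N^2/2\ge W^2/8$. ∎

On a nonconvex function, steps need not be regular. The iterates may leave a stationary point, or pass a saddle along a direction of almost zero curvature. The next proof shows that such excursions decrease $A_kW_k$ enough to pay for the change in the correction term.

**Lemma 2.8.** *Let Assumptions 2.2 and 2.3 hold and $S_k\to\infty$. Take $f_*=\lim f(x_k)$, let $\mathcal C$ be the set of stationary points in $\Lambda$ with value $f_*$, and let $\eta=\max_{x^*\in\mathcal C}\eta_{x^*}$. There are constants $K\ge1$ and $C>0$ such that, for all $k$,*

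$$A_kW_k\le C\exp\Big(C\sum_{i<k}\eta_i\theta_i\Big).\tag{20}$$

*Proof.* The set $\mathcal C$ is nonempty by Theorem 2.6, and finite by compactness and nondegeneracy. Let $L$ bound the Hessian on the convex hull of $\Lambda$.

*Step 1: an error bound.* There is $K_1\ge1$ such that, for all $k$,

$$\operatorname{dist}(x_k,\mathcal C)^2\le K_1\|g_k\|^2,\qquad F_k\le K_1\|g_k\|^2.\tag{21}$$

If the first bound failed, we would have $\|g_k\|=o(\operatorname{dist}(x_k,\mathcal C))$ along a convergent subsequence. Its limit would lie in $\mathcal C$, contradicting nonsingularity of the Hessian there. The second bound follows from $F_k\le L\operatorname{dist}(x_k,\mathcal C)^2$, after enlarging $K_1$. In particular, $m_k\le K_1$.

*Step 2: two kinds of steps.* Call step $k$ *passive* if $m_k\le\delta b_k$, and *active* otherwise. For a passive step, (13) and (14) give $W_{k+1}^2\le\rho_k^2(1-\theta_k/2)W_k^2$. Hence

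$$D_k:=W_k-\frac{W_{k+1}}{\rho_k}\ge\frac{\theta_kW_k}4\ge\frac{\delta b_k}{2W_k},\qquad A_{k+1}W_{k+1}=A_k(W_k-D_k).\tag{22}$$

For an active step, $b_k<K_1/\delta$ and $\|g_{k+1}\|^2<2F_{k+1}/c_0$. By (21), some $x_k^*\in\mathcal C$ satisfies $\|x_{k+1}-x_k^*\|^2\le2K_1F_{k+1}/c_0$. Set

$$K_0=\max\Big\{K_1/\delta,\ \big(1+\sqrt{2K_1/c_0}\big)^2\Big\}.$$

If also $W_k\ge K_0$, then $\|s_k\|\le\sqrt{F_k}$ by (13). The active step is then $K_0$-regular at $x_k^*$.

*Step 3: constants.* Define, in this order,

$$K_2=2\Big(\sqrt{K_0}+\frac{4K_0}\delta\Big)^2,\qquad K_3=8L\rho_1\sqrt{K_1},\qquad \kappa=\frac{1-\sigma}{4K_0}\exp\Big(-\frac{4K_0K_3}{\delta(1-\sigma)}\Big),$$

and $K=\max\{K_0,K_2,1/\kappa\}$. Since $R_k\to0$, we can choose $k_0$ such that $\eta_{k_0}\le\kappa$ and distinct points of $\mathcal C$ are more than $2R_{k_0}$ apart. Write $U_k=N_k+2K$.

*Step 4: between two active steps.* Let $k_0\le i<j$ be consecutive active indices, with $W_l>16K$ for $i\le l\le j$. We claim that

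$$A_jU_j\le A_{i+1}U_{i+1}\prod_{i<l<j}\Big(1+\frac{K^2\eta_l}{W_l^2}\Big),\tag{23}$$

where $U_{i+1}$ is formed with $x_i^*$, and $U_j$ with $x_j^*$.

Suppose first that $\sum_{i<l<j}D_l\ge2K_0$. Then (22) gives $A_jW_j\le A_{i+1}W_{i+1}-2K_0A_j$. Using (15) with the constant $K_0$ at both ends, we find

$$A_jU_j\le A_j(W_j+K_0+2K)\le A_{i+1}(W_{i+1}-K_0+2K)\le A_{i+1}U_{i+1}.$$

Suppose now that $\sum_{i<l<j}D_l<2K_0$. By (22),

$$\sum_{i<l<j}\theta_l\le\frac12,\qquad\sum_{i<l<j}\frac{b_l}{W_l}\le\frac{4K_0}\delta,\qquad W_{l+1}\ge\frac{W_l}2\quad(i<l<j).\tag{24}$$

Thus $F_l\ge F_{i+1}/2$ for $i<l\le j$. Summing the step lengths in (13) gives, for these $l$,

$$\|x_l-x_i^*\|\le\Big(\sqrt{K_0}+\frac{4K_0}\delta\Big)\sqrt{F_{i+1}}\le\sqrt{K_2F_l}.\tag{25}$$

In particular, $x_j^*=x_i^*$ by the choice of $k_0$.

It remains to bound $b_l$. Put $H=\nabla^2f(x_i^*)$ and $h_l=u_l^THu_l+\kappa$. For $i<l\le j$ and $x\in[x_l,x_{l+1}]$, the choice of $k_0$ gives

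$$h_l-2\kappa\le u_l^T\nabla^2f(x)u_l\le h_l.\tag{26}$$

The curvature condition therefore implies $b_lh_l\ge1-\sigma$. In particular, $h_l>0$ and $h_j\ge(1-\sigma)/K_0$. For $i<l<j$, relations (9), (21) and (24) give

$$\|u_{l+1}-u_l\|\le\frac{2\|p_{l+1}-\gamma_lp_l\|}{\|p_{l+1}\|}\le\frac{2\rho_1\sqrt{K_1}}{W_{l+1}}\le\frac{4\rho_1\sqrt{K_1}}{W_l}.$$

Since $\|H\|\le L$, it follows that

$$h_{l+1}\le h_l+\frac{K_3}{W_l}\le h_l\Big(1+\frac{K_3}{1-\sigma}\,\frac{b_l}{W_l}\Big).$$

Multiplying these inequalities and using (24), we get

$$h_l\ge h_j\exp\Big(-\frac{4K_0K_3}{\delta(1-\sigma)}\Big)\ge4\kappa\qquad(i<l<j).$$

Taylor's formula and (26) now yield $0>f(x_{l+1})-f(x_l)\ge-a_l+\kappa a_lb_l$, so $b_l\le1/\kappa$. Together with (25), this shows that every step $l$ with $i<l<j$ is $K$-regular at $x_i^*$. Lemma 2.7(i) proves (23).

*Step 5: conclusion.* It suffices to consider $k\ge k_0$ with $W_k>16K$. Let $k'\ge k_0$ be the least index such that $W_l>16K$ for $k'\le l\le k$. Either $k'=k_0$, or $W_{k'}^2\le(16K\rho_1)^2+K_1$ by (14). So $W_{k'}$ is bounded independently of $k$.

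By (22), $A_lW_l$ decreases along passive steps. This settles the case in which no step in $[k',k-1]$ is active. Otherwise it handles the steps before the first active one and after the last. Between these, apply Lemma 2.7(i) to each active step and (23) to each gap. At both ends of an active step, $W_l\le U_l\le2W_l$ by (15). Therefore

$$A_kW_k\le2A_{k'}W_{k'}\prod_{l=k'}^{k-1}\Big(1+\frac{K^2\eta_l}{W_l^2}\Big).$$

Since $W_l^{-2}\le\theta_l/c_0$, this proves (20). ∎

We can now prove the main theorem. Its positive constants $c$ and $C$ may depend on the run, but not on $k$.

**Theorem 2.9.** *Let Assumptions 2.2 and 2.3 hold and $S_k\to\infty$. Let $\{x_k\}$ be generated by Algorithm 1, and put $f_*=\lim f(x_k)$.*

*(i) If $\liminf\mu_k/k>2$, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point. In particular, $\lim\|g_k\|=0$.*

*(ii) If Assumption 2.4 holds, then, for all $k$,*

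$$f(x_{k+1})-f_*\le(1-cA_k^2)(f(x_k)-f_*),\qquad f(x_k)-f_*\le Ce^{-cS_k}.$$

*(iii) Let Assumption 2.4 hold. If $\liminf\mu_k/k>2$, or if $\Lambda$ contains only one stationary point, then there is a stationary point $x^*$ with*

$$\|x_k-x^*\|+\|g_k\|\le Ce^{-cS_k}.$$

*In particular, under Assumptions 2.2–2.4, the iterates and gradients converge R-linearly whenever $\sum1/\mu_k<\infty$. This includes $\mu_k=k^\ell+1$ with $\ell>1$.*

*Proof.* If $\liminf\mu_k/k>2$, taking logarithms in (5) shows that, for some $\nu\in(0,1)$,

$$A_k^2\ge ck^{-\nu},\qquad S_k\ge kA_k^2\ge ck^{1-\nu}.\tag{27}$$

Also, (13) and $\theta_k\le1$ give

$$\|s_k\|\le\sqrt{F_k}\,W_k/(2\delta).\tag{28}$$

(i) Fix $\varepsilon\in(0,1/2)$. We have $\eta_k\to0$ and $\sum_{i<k}\theta_i\le\log(F_1/F_k)$. Hence (20) gives $A_kW_k\le C_\varepsilon F_k^{-\varepsilon}$. By (13), $\theta_k\ge c_\varepsilon A_k^2F_k^{2\varepsilon}$ for some $c_\varepsilon>0$, so

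$$F_{k+1}^{-2\varepsilon}\ge F_k^{-2\varepsilon}(1+2\varepsilon\theta_k)\ge F_k^{-2\varepsilon}+2\varepsilon c_\varepsilon A_k^2.$$

Thus $F_k=O(S_{k-1}^{-1/(2\varepsilon)})$. By (27) and (28),

$$\|s_k\|=O\big(k^{\nu/2-(1-\nu)(1-2\varepsilon)/(4\varepsilon)}\big).$$

This is summable for small $\varepsilon$. The limit of $x_k$ is stationary by Theorem 2.6.

(ii) By (17) and (20), $A_kW_k$ is bounded. Hence $\theta_k\ge cA_k^2$ by (13), which gives both estimates.

(iii) If $\liminf\mu_k/k>2$, part (ii) and (28) give $\|s_k\|\le CA_k^{-1}e^{-cS_k/2}$. Therefore

$$\|x_k-x^*\|\le Ce^{-cS_k/4}\sum_{i\ge1}A_i^{-1}e^{-cS_i/4},$$

and the series converges by (27).

If $x^*$ is the only stationary point in $\Lambda$, it is the unique global minimizer, its Hessian is positive definite, and $f_*=f(x^*)$. Hence $x_k\to x^*$ and $\|x_k-x^*\|^2=O(F_k)$, so (ii) applies. In both cases $\|g_k\|\le L\|x_k-x^*\|$.

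Finally, let $\sum1/\mu_k<\infty$. Monotonicity gives $\mu_k/k\to\infty$. Also $\inf A_k>0$, so $S_k\ge ck$. ∎

## 3. A $q$-variant of the method

Let $q_k\in(0,1]^n$ and $g_k^q=\nabla_{q_k}f(x_k)$. The $q$-MCD method of [11] is the following.

**Algorithm 2.** Run Algorithm 1 with formula (4), replacing every gradient by the corresponding $q$-gradient. In the curvature condition, the $q$-gradient at the trial point may be formed with either $q_k$ or $q_{k+1}$.

Theorem 3.5 of [11] assumes a Lipschitz $q$-gradient, $\mu_k=k^\ell+1$ with $\ell>1$, and a particular recursion for $q_k$. We remove the first assumption and weaken the other two. As in [11], the statement concerns runs in which the required steps are found.

**Theorem 3.1.** *Let Assumption 2.2 hold, $S_k\to\infty$ and $q_k\to(1,\dots,1)^T$. Every infinite run of Algorithm 2 satisfies*

$$\liminf_{k\to\infty}\|g_k^q\|=\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

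*Proof.* By Lemma 2.1 and the sufficient decrease condition, the iterates stay in $\Lambda$. By the mean value theorem, (6) is the value of $\partial_if$ at a point within distance $(1-q_i)|x_i|$ of $x$. Since $\nabla f$ is uniformly continuous on bounded sets, $\nabla_{q_k}f\to\nabla f$ uniformly on $\Lambda$. Lemma 2.5 therefore applies under either convention for the trial point, and $g_k^q-\nabla f(x_k)\to0$. ∎

## 4. Sharpness results and examples

To obtain lower bounds, we overshoot each line minimizer slightly, so that the safeguard in (4) remains inactive. We first show that this makes $W_k$ large on a quadratic. The quantity $J_k$ in the proof is constant under exact searches. Its use is inspired by the study of nonstandard starting directions in [3, 16].

**Lemma 4.1.** *Let $f(x)=\frac12x^THx$ and $f_*=0$, where the symmetric matrix $H$ has smallest eigenvalue $\lambda>0$ and another eigenvalue $\chi\lambda$, $\chi>1$. Let $t_k>0$ be nonincreasing, with $t_1<\min\{1,(\chi-1)^2\}$ and $\sum t_k=\infty$. Then there is $x_1\ne0$ such that the CD iteration with $a_k=(1+t_k)/(p_k^THp_k)$ satisfies $W_k\to\infty$.*

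*Proof.* These steps give $g_{k+1}^Tp_k=t_k>0$, so the gradients do not vanish. Put

$$r_k=1-t_k,\qquad w_k=p_k+v_k,\qquad \lambda_k=\frac{g_k^THg_k}{\|g_k\|^2}\ge\lambda,\qquad J_k=\|g_k\|^2p_k^THw_k.$$

By (9), $r_kp_{k+1}=p_k-v_{k+1}$ and $r_kw_{k+1}=p_k-t_kv_{k+1}$. Thus

$$r_k^2J_{k+1}=\|g_{k+1}\|^2p_k^THp_k-(1+t_k)g_{k+1}^THp_k+t_k\lambda_{k+1}.$$

From $g_{k+1}-g_k=a_kHp_k$ we get

$$(\|g_{k+1}\|^2-\|g_k\|^2)\,p_k^THp_k=(1+t_k)(g_{k+1}+g_k)^THp_k.$$

Hence $r_k^2J_{k+1}=J_k+t_kg_k^THp_k+t_k\lambda_{k+1}$. Moreover, $J_k+g_k^THp_k+\lambda_k=\|g_k\|^2w_k^THw_k\ge0$. It follows that

$$r_k^2J_{k+1}\ge r_kJ_k+t_k(\lambda_{k+1}-\lambda_k).$$

Set $I_k=J_k-(t_k/r_k)(\lambda_k-\lambda)$. Since $t_k/r_k$ is nonincreasing,

$$r_kI_{k+1}\ge I_k+\frac{t_k^2}{r_k}(\lambda_{k+1}-\lambda)\ge I_k.\tag{29}$$

As $J_1=0$, this gives $I_2>0$ whenever $t_1(\lambda_2-\lambda)>\lambda_1-\lambda$.

Let $e$ and $e'$ be unit eigenvectors for $\lambda$ and $\chi\lambda$, and choose $x_1$ with $g_1=e+\xi e'$. Then $g_2=g_1-(1+t_1)Hg_1/\lambda_1$, and

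$$\lim_{\xi\to0}\frac{t_1(\lambda_2-\lambda)}{\lambda_1-\lambda}=\frac{((1+t_1)\chi-1)^2}{t_1}>1.$$

So $I_2>0$ for small $\xi\neq0$. By (29), $J_k\ge I_2/\prod_{l=2}^{k-1}r_l\to\infty$. Finally, $X_k=\|g_k\|\|p_k\|$ satisfies $J_k\le\|H\|(X_k^2+X_k)$ and $X_k\le\|H\|^{1/2}W_k$. Hence $W_k\to\infty$. ∎

**Theorem 4.2.** *Let $\delta<1/2$ and $f\in C^2(\mathbb R^n)$. Let $x^*$ be a stationary point at which the Hessian is positive definite, Dini continuous, and not a multiple of the identity. There is an open set $O$, with $x^*$ in its closure, having the following property. From each $x_1\in O$, the MCD method has an infinite run with strong Wolfe steps which stays in a ball about $x^*$ where $f$ is strongly convex, and which satisfies*

$$f(x_k)-f(x^*)\ge ce^{-CS_k},\qquad\|g_k\|\ge ce^{-CS_k}\qquad(k\ge1)\tag{30}$$

*for some $c,C>0$.*

*Proof.* Assume $x^*=0$ and $f_*=f(0)=0$. Let $H=\nabla^2f(0)$ and $\eta=\eta_{x^*}$, and take $\lambda,\chi$ as in Lemma 4.1. Choose

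$$0<\tau<\min\{\sigma,\tfrac12-\delta,(\chi-1)^2\},\qquad K=\max\{1,4/\lambda\},$$

and $R>0$ with $K\eta(R)\le2\tau$. On the ball $\|x\|\le R$ we have $\frac\lambda2I\preceq\nabla^2f\preceq LI$ for some $L$. Hence, on this ball,

$$\|x\|^2\le2Kf(x),\qquad2f(x)\le K\|g(x)\|^2,\qquad\|g(x)\|\le L\|x\|.\tag{31}$$

We consider starting points $x_1\ne0$ in the ball with $KF_1<R^2$. By (31), it suffices to prove the first bound in (30).

*Step 1: every value $t_k\in(0,\tau]$ can be realized.* Suppose that $x_k$ lies in the ball and $KF_k<R^2$. Let $\varphi(a)=f(x_k+ap_k)$, so $\varphi'(0)=-1$. By (31), $f>f(x_k)$ on the boundary of the ball. There is therefore a first $a^+>0$ with $\varphi(a^+)=\varphi(0)$, and the corresponding segment lies in the ball. Strong convexity gives $a^+\|p_k\|^2\le4/\lambda\le K$. By (16),

$$|2(\varphi(a)-\varphi(0))-a(\varphi'(a)-1)|\le\tau a\qquad(0<a\le a^+).$$

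In particular, $\varphi'(a^+)\ge1-\tau>\tau$. So there is a unique $a_k\in(0,a^+)$ with $\varphi'(a_k)=t_k$. It satisfies $F_k-F_{k+1}\ge(1-2\tau)a_k\ge2\delta a_k$, and is thus a strong Wolfe step. It is $K$-regular, and $g_{k+1}\ne0$ because $t_k>0$. Convexity also gives $F_k-F_{k+1}\le2a_k$, so

$$(F_k-F_{k+1})\|p_k\|^2=\theta_kW_k^2\le2K.\tag{32}$$

*Step 2: the case $\sum1/\mu_k<\infty$.* Take $t_k=\tau$. By (31),

$$\tau^2\le\|g_{k+1}\|^2\|p_k\|^2\le L^2KF_{k+1}\|p_k\|^2.$$

With (32), this gives $F_k\le(1+2K^2L^2/\tau^2)F_{k+1}$. Since $S_k\ge ck$, the bound (30) follows.

*Step 3: the case $\sum1/\mu_k=\infty$.* Take $t_k=\min\{\tau,1/\mu_{k+1}\}$, so that $\omega_k=1$. Lemma 4.1 gives a run $(\bar x_k,\bar p_k)$ on $\frac12x^THx$ and an index $j$ with $\bar W_j>10K$.

Start the run for $f$ at $x_1=\varepsilon y$, and let $\varepsilon\downarrow0$ and $y\to\bar x_1$. We have $a_k=(1+t_k)/(p_k^TH_kp_k)$, where $H_k$ is the average Hessian along step $k$. All iterates lie within distance $R_1=\sqrt{KF_1}\to0$ of the origin, so $H_k\to H$. Induction using (9) shows that $x_k/\varepsilon\to\bar x_k$ and $\varepsilon p_k\to\bar p_k$ for each fixed $k$. Hence $W_j\to\bar W_j$.

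Consequently, if $\varepsilon_0>0$ is small, every run starting in

$$O=\{\varepsilon y\mid0<\varepsilon<\varepsilon_0,\ \|y-\bar x_1\|<\varepsilon_0\}$$

satisfies

$$N_j\ge9K,\qquad\sum_{k\ge1}\frac{8K^2\eta_k}{W_k^2}\le\frac12.$$

The first inequality uses (15), and the second uses (13) and (17). Lemma 2.7(ii) now gives, by induction on $k\ge j$,

$$N_k-3K\ge\frac12(N_j-3K)\prod_{l=j}^{k-1}(1-t_l)^{-1}\ge3K\prod_{l=j}^{k-1}(1-t_l)^{-1}.$$

In particular, its hypothesis $N_k\ge6K$ is preserved. Since $W_k\ge N_k-K$, (32) yields

$$\theta_k\le\frac12\prod_{l=j}^{k-1}(1-t_l)^2\qquad(k\ge j).$$

If $\mu_k\to\infty$, the right side is $O(A_k^2)$. If $\mu_k$ is bounded, it decreases geometrically. In both cases $\sum_{l=j}^{k-1}\theta_l\le CS_k$. As $1-\theta\ge e^{-2\theta}$ on $[0,1/2]$, we obtain $F_k\ge F_je^{-2CS_k}$. This proves (30). ∎

**Corollary 4.3.** *Let $n\ge2$, $\delta<1/2$ and $1<\mu_2\le\mu_3\le\cdots$, and consider the MCD method with standard Wolfe steps.*

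*(i) Every infinite run under Assumption 2.2 satisfies $\liminf\|g_k\|=0$ if and only if $S_k\to\infty$. If $S_k$ is bounded, there are failing runs on every strictly convex quadratic whose Hessian is not a multiple of the identity.*

*(ii) Every infinite run under Assumptions 2.2–2.4 converges R-linearly to a stationary point if and only if $\sum1/\mu_k<\infty$.*

*Proof.* Sufficiency follows from Theorems 2.6 and 2.9. For necessity, apply Theorem 4.2 to a quadratic as in (i). If $S_k$ is bounded, (30) keeps $\|g_k\|$ away from zero. If $\sum1/\mu_k=\infty$, then $A_k\to0$ and $S_k=o(k)$, so (30) excludes R-linear convergence. ∎

**Example 4.4.** Let $\mu_k=\xi k^\ell+1$ with $\xi>0$ and $\ell\ge0$. For $\ell=1$ we have $A_k\asymp k^{-1/\xi}$. Under Assumptions 2.2–2.4, with $\delta<1/2$ and $n\ge2$, Theorems 2.9 and 4.2 give the following worst-case behavior. The constant $c$ may differ between the upper and lower bounds.

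| Parameters | Order of $S_k$ | Worst-case error in function value |
|---|---|---|
| $\ell>1$ | $k$ | $e^{-ck}$ |
| $\ell=1,\ \xi>2$ | $k^{1-2/\xi}$ | $\exp(-ck^{1-2/\xi})$ |
| $\ell=1,\ \xi=2$ | $\log k$ | $k^{-c}$ |
| $\ell=1,\ \xi<2$, or $\ell<1$ | bounded | the method can fail |

Thus $\mu_k=2k+1$ guarantees global convergence, whereas $\mu_k=k+1$, the endpoint of the family in [11], does not.

**Example 4.5.** The Rosenbrock function $f(x,y)=100(y-x^2)^2+(1-x)^2$ is tested in [11] with $\delta=0.1$, $\sigma=0.2$ and $\mu_k=k^{1.1}+1$. Its level sets are bounded. Its only stationary point is $(1,1)^T$, where the Hessian is the positive definite matrix

$$\begin{pmatrix}802&-400\\-400&200\end{pmatrix}.$$

By Theorem 2.9, every infinite MCD run with these parameters converges R-linearly to $(1,1)^T$, from any starting point. If the exponent $1.1$ is replaced by $1$, Theorem 4.2 gives strong Wolfe runs whose gradients stay bounded away from zero.

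## 5. Conclusions

For nondecreasing parameters, the worst-case behavior of the MCD method is governed by the sums $S_k$. Their divergence gives global convergence for $C^1$ objectives with bounded level sets. If the stationary points are nondegenerate and the Hessian is Dini continuous at them, it also gives the rate $e^{-cS_k}$ for the function values. Both statements are sharp for $\delta<1/2$ and $n\ge2$. On this generic class of smooth objectives, the method of [11] needs no modification to converge R-linearly to a single stationary point. We do not assert that the limit is a minimizer, and we have not determined the best constant $c$.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.

[2] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, *IMA J. Numer. Anal.*, **5** (1985), 121–124.

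[3] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.*, **16** (1972), 431–433.

[4] Y. H. Dai, Convergence analysis of nonlinear conjugate gradient methods, in: *Optimization and Regularization for Computational Inverse Problems and Applications*, Springer, 2010, 157–181.

[5] Y. H. Dai, J. Y. Han, G. H. Liu, D. F. Sun, H. X. Yin, Y. X. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.*, **10** (1999), 345–358.

[6] Y. H. Dai, Y. X. Yuan, Convergence properties of the conjugate descent method, *Adv. Math. (China)*, **25** (1996), 552–562.

[7] Y. H. Dai, Y. X. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177–182.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

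[9] R. Fletcher, *Practical Methods of Optimization*, John Wiley and Sons, New York, 1987.

[10] R. Fletcher, C. M. Reeves, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149–154.

[11] H. Fu, J. Cao, Y. Cao, T. Du, On the modified conjugate-descent method and its $q$-variant for unconstrained optimization problems, *Filomat*, **39** (19) (2025), 6533–6557.

[12] W. W. Hager, H. Zhang, A survey of nonlinear conjugate gradient methods, *Pac. J. Optim.*, **2** (2006), 35–58.

[13] X. Z. Jiang, J. B. Jian, A sufficient descent Dai–Yuan type nonlinear conjugate gradient method for unconstrained optimization problems, *Nonlinear Dyn.*, **72** (2013), 101–112.

[14] B. Li, T. Ni, Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930.

[15] A. Neumaier, M. Kimiaei, B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, *Numer. Algorithms*, **97** (2024), 1607–1633.

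[16] M. J. D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, **11** (1976), 42–49.

[17] A. C. Soterroni, R. L. Galski, F. M. Ramos, The $q$-gradient vector for unconstrained continuous optimization problems, in: *Operations Research Proceedings 2010*, Springer, 2011, 365–370.
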